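# A Short Proof of Kelly's Classification of Belief Revision Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Kelly determined the learning power of several iterated belief revision methods on two hierarchies of learning problems. This note derives his classification from one inequality: of two worlds with the same future, the one with the true past must be the more plausible. The negative results follow from the necessity of this inequality. The difficult positive results follow from a single short induction that maintains it. The same induction shows that Spohn's method with parameter 2 solves every solvable problem, a question Kelly left open.

## 1 Introduction

An agent who generalizes from experience will sometimes be refuted, and a belief revision method tells it what to believe next. One may ask whether such a method changes the agent's beliefs as little as possible. One may also ask whether its repeated use leads to the truth.

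Kelly [8] answered the second question for methods of Boutilier [3], Spohn [15], Nayak [13], Goldszmidt and Pearl [6], and Darwiche and Pearl [4].¹ His main result, stated as Propositions 1–8 of [8], locates each method exactly on two scales of difficulty. Its most striking part concerns the parameter that controls how far refuted worlds are demoted. With parameter 1, the methods of Spohn and of Darwiche and Pearl cannot learn the binary sequences that change value at most twice. With parameter 2, they learn all eventually constant binary sequences.

I prove the whole classification by comparing two worlds that have different pasts and the same future. No later datum separates them, so a successful agent must already prefer the one with the true past. This necessary condition is also an induction hypothesis that reproduces itself through one chain of inequalities (Proposition 7). The evolving epistemic state therefore need not be described, either by a formula for the ranks of refuted worlds or by the rotating cube of [8]. One induction covers both methods and both scales, and it shows that with parameter 2 both methods solve every solvable problem. Two statements of [8] need correction, as explained in Section 4.

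The rankings in Proposition 8 and the diagonal approach to the negative results are Kelly's. His proofs, the only earlier ones I know of, appear in [9]. I was unable to consult that paper, so my comparison rests on the account in [8] and on recollection. As I recall, his negative arguments also use the invariance property (O) below, and Section 5 may overlap with them. The main contributions here are Propositions 7 and 9.

Sections 2–4 give the definitions and the theorem. Sections 5 and 6 prove its negative and positive halves, without using any outside result.

> ¹ Learning under general revision postulates is studied in [10] [11]. In a different observational setting, Baltag, Gierasimczuk and Smets [2] show that conditioning and lexicographic revision are universal learners and that minimal revision is not. See [1] for more on minimal revision.

## 2 Iterated Revision Methods

Let $U$ be the set of possible worlds. An *epistemic state* is a total preorder on a nonempty domain $D\subseteq U$, with lower worlds more plausible. For $E\subseteq U$, let $\min(E)$ be the set of minimal members of $E\cap D$. The *belief state* is $\min(U)$. Revision does not change $D$.

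Two methods act on arbitrary states when the information $E$ arrives.

- The *natural* method $*_M$ moves $\min(E)$ strictly below all other worlds.
- The *lexicographic* method $*_L$ moves $E\cap D$ strictly below $D-E$.

Both leave all other comparisons unchanged.

The remaining methods act on *rankings*, which are maps $r$ from $D$ to the ordinals. Write $r(E)$ for the least rank in $E\cap D$. For $w\in E\cap D$, put
$$r(w\mid E)=-r(E)+r(w),$$
the unique $\xi$ with $r(E)+\xi=r(w)$. For an ordinal $\alpha\ge 1$, the revised ranks are as follows.

| Method | $w\in E$ | $w\notin E$ |
|---|---|---|
| $*_{J,\alpha}$ (Spohn) | $r(w\mid E)$ | $r(w\mid U-E)+\alpha$ |
| $*_{R,\alpha}$ (Darwiche and Pearl) | $r(w\mid E)$ | $r(w)+\alpha$ |
| $*_{A,\alpha}$ (after Goldszmidt and Pearl)² | $r(w\mid E)$ | $\alpha$ |

Finally, $*_{M'}$ gives rank $0$ to $\min(E)$ and adds $1$ to every other rank. It changes the ordering exactly as $*_M$ does.

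Two properties of all these methods are immediate from the definitions. The first is a postulate of [4].

**(O)** Revision by $E$ preserves the comparison between any two members of $E$.

**(B)** If $\min(E)$ is nonempty, it is the new belief state. In particular, a belief state that meets $E$ is simply intersected with $E$.

> ² The formula for $*_{A,\alpha}$ in [8] has $\min(E)$ in place of $E$ in its first clause, which would discard unrefuted worlds. For this method and for $*_M$, I follow the verbal descriptions in [8].

## 3 The Learning Paradigm

From now on, worlds are *streams*, that is, infinite sequences of natural numbers. Let $[n,b]=\{w: w(n)=b\}$. For a finite sequence $s$, let $[s]$ be the set of streams extending $s$. Write $e|n$ for the first $n$ entries of $e$, and $sx$ for $s$ followed by $x$.

An *agent* is a method together with an initial state. On the stream $e$ it revises successively by $[0,e(0)],[1,e(1)],\ldots$. Write $\le_s$, $r_s$ and $B_s$ for its ordering, ranking and belief state after the outcomes $s$.

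The agent *identifies* $e$ if $B_{e|n}=\{e\}$ for all large $n$. This requires $e\in D$. A method *can identify* a problem $P\subseteq U$ if, from some one initial state, it identifies every member of $P$. It is *complete* if it can identify every problem that any method can identify.

An agent identifies only countably many streams, since there are only countably many belief states $B_s$. So a method that can identify every countable problem is complete.

## 4 The Tail Reversal Problems

A binary stream $w$ *reverses* at position $k$ if $w(k)\ne w(k-1)$, where $w(-1)=0$.³ Let $G^n$ be the set of binary streams with at most $n$ reversals. Let $G^n_{\rm even}$ be the set of those with an even number of reversals, at most $2n$. The unions over $n$ are $G^\omega$ and $G^\omega_{\rm even}$. Put $z=0^\infty$ and $g_k=0^k1^\infty$, so that $G^1=\{z,g_0,g_1,\ldots\}$.

**Theorem.** *For $\beta\le\omega$, the following table states exactly when each method can identify each problem.*

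| Method | $G^\beta$ | $G^\beta_{\rm even}$ | Complete |
|---|---|---|---|
| $*_{M'}$ | $\beta=0$ | $\beta=0$ | no |
| $*_M$ | $\beta\le1$ | $\beta\le1$ | no |
| $*_{A,\alpha}$, $\alpha$ finite | $\beta<\alpha$ | $\beta<\alpha$ | no |
| $*_{J,1}$ | $\beta=0$ (†) | always | no |
| $*_{R,1}$ | $\beta\le1$ | always | no |
| $*_{J,\alpha}$ and $*_{R,\alpha}$, $\alpha\ge2$ | always | always | yes |
| $*_L$ and $*_{A,\alpha}$, $\alpha\ge\omega$ | always | always | yes |

*Entry (†) holds for arbitrary ordinal rankings of binary streams, and for finite-valued rankings of arbitrary streams. If infinite ranks and nonbinary streams are both allowed, it becomes $\beta\le1$.*

This contains Propositions 1–8 of [8], with two necessary corrections. First, Proposition 8.2 of [8] says that $*_{A,n}$ can identify $G^n$ and $G^n_{\rm even}$. That contradicts Propositions 3 and 4 there, and the method should be $*_{A,n+1}$. Second, [8] states (†) without qualification. Proposition 10 below shows that the qualification is needed.

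> ³ The definition in [8] can also be read as forbidding a reversal at position 0. The negative proofs below use only members of the problems that begin with 0, so the theorem holds on either reading.

## 5 Negative Results

Everything in this section follows from one observation.

**Proposition 1.** *Suppose an agent identifies $sx$, and $tx\in D$, where $|t|=|s|$ and $t\ne s$. Then*
$$sx<_s tx. \tag{1}$$

*Proof.* Both streams satisfy all the data that follow $s$ along $sx$. By (O), their comparison never changes after $s$. Eventually $sx$ alone is minimal. ∎

The natural method fails because it can reverse a comparison only by making the favored world minimal.

**Proposition 2.** *$*_{M'}$ can identify neither $G^1$ nor $G^1_{\rm even}$. $*_M$ can identify neither $G^2$ nor $G^2_{\rm even}$.*

*Proof.* Suppose the problem $P$ in question is identified. Choose $N\ge1$ with $B_{0^N}=\{z\}$. Further zeros leave the ordering unchanged; call it $\le$. If $k\ge N$ and both $0^k0x$ and $0^k1x$ are in $P$, then
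$$0^k0x<0^k1x \quad\text{and}\quad 0^k1x \text{ is $\le$-minimal in } [k,1]. \tag{2}$$
The first claim is (1) after $0^k0$. By (1) again, revision by $[k,1]$ must reverse that comparison, which gives the second claim.

For $*_{M'}$, take $x=1^\infty$ in the case of $G^1$, and $x=10^\infty$ in the case of $G^1_{\rm even}$. Then $0^k0x\in[k+1,1]$, so (2) gives $r_{0^N}([k+1,1])<r_{0^N}([k,1])$ for every $k\ge N$. This is an infinite descent of ordinals.

For $*_M$, take $e=0^N1^\infty$ and $x_j=1^j0^\infty$ in the case of $G^2$. Take $e=0^N10^\infty$ and $x_j=0^j10^\infty$ in the case of $G^2_{\rm even}$. By (2), every $0^N1x_j$ belongs to $B_{0^N1}$, and by (B) it stays in the belief state until refuted. These streams differ from $e$ but agree with it arbitrarily far. So $e$ is not identified. ∎

**Proposition 3.** *For finite $n\ge1$, $*_{A,n}$ can identify neither $G^n$ nor $G^n_{\rm even}$.*

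*Proof.* Suppose otherwise, and put $e_0=z$. For $i<n$, choose $k_i\ge2$ beyond all reversals of $e_i$, with $B_{e_i|k_i}=\{e_i\}$. Form $e_{i+1}$ by adding a reversal at $k_i$, and in the even case another at $k_i+1$.

All these streams belong to the problem and extend $s=0^{k_0}$. Since $e_{i+1}$ extends $e_i|k_i$, (O) gives $e_0<_s e_1<_s\cdots<_s e_n$. Hence $r_s(e_n)\ge n$.

Now move the first reversal of $e_n$ one place earlier. The resulting stream belongs to the problem and agrees with $e_n$ from position $k_0$ on. The last outcome of $s$ refutes it, so its rank after $s$ is $n$. This contradicts (1). ∎

**Proposition 4.** *Neither $*_{R,1}$ nor $*_{J,1}$ can identify $G^2$.*

*Proof.* Suppose otherwise. Choose $N\ge1$ with $B_{0^N}=\{z\}$, and put $s_j=0^N1^j$. We show that $s_j0^\infty$ has rank $0$ after $s_j$. This holds for $j=0$. If it holds for $j$, the next outcome $1$ gives that stream rank $1$, so (1) forces $s_j10^\infty$ to have rank $0$. Thus the belief state along $0^N1^\infty$ never settles on the truth. ∎

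**Proposition 5.** *$*_{J,1}$ cannot identify $G^1$ from a ranking that is finite-valued or has only binary streams in its domain.*

*Proof.* Suppose otherwise, and choose $N\ge1$ with $B_{0^k}=\{z\}$ for all $k\ge N$. For such $k$, put
$$\rho_k=r_{0^k}(g_k),\qquad m_k=r_{0^k}(U-[k,0])\ge1.$$
The next zero gives $g_k$ the rank $(-m_k+\rho_k)+1$. By (1), this exceeds $\rho_{k+1}$. Hence
$$m_k+\rho_{k+1}\le\rho_k.$$
With finite ranks, this is already an infinite descent.

Now let the ranks be arbitrary and the domain binary. The $\rho_k$ do not increase, so after enlarging $N$ they all equal some $\rho>0$. Call an ordinal $\xi$ *small* if $\xi+\rho=\rho$. Each $m_k$ is small, hence so is $1$, and $\rho$ is not. The small ordinals are closed downward and under addition. So subtracting a small ordinal on the left, or adding $1$ on the right, does not affect whether a rank is small. Consequently, if the set $S$ of worlds of small rank meets both $E$ and $U-E$, revision by $E$ leaves $S$ unchanged.

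After $0^k$, for $k\ge N$, the set $S$ contains $z$ and meets $[k,1]$, because $m_k$ is small and the domain is binary. So $S$ is the same at all these stages, and it meets both $[k,0]$ and $[k,1]$ for every $k\ge N$. It therefore also stays unchanged along $g_N$ from stage $N$ on. But $g_N\notin S$, so $g_N$ never comes down to rank $0$. ∎

## 6 Positive Results

Say that an agent with initial ranking $r$ *conditions* if, for every initial segment $s$ of a member of $D$, the belief state $B_s$ consists of the $r$-minimal members of $[s]\cap D$. By (O), this holds whenever each such $B_s$ is a nonempty subset of $[s]$. It is easy to arrange when refuted worlds are demoted far enough.

**Proposition 6.** *$*_L$ is complete, and so are $*_{A,\alpha}$, $*_{J,\alpha}$ and $*_{R,\alpha}$ for $\alpha\ge\omega$. For finite $n<\alpha$, $*_{A,\alpha}$ can identify $G^n$ and $G^n_{\rm even}$.*

*Proof.* Suppose all initial ranks are below $\alpha$. A world that has never been refuted does not rise in rank, while a world refuted by the current datum receives rank at least $\alpha$. By (O) and induction, after $s$ the members of $[s]$ lie strictly below all other worlds. The same is true for $*_L$. So the agent conditions.

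For completeness, list a countable problem without repetition and rank each stream by its index, as in Gold's identification by enumeration [5]. The finitely many predecessors of the truth are eventually refuted.

On $G^n$, rank by the number of reversals, and on $G^n_{\rm even}$ by half that number. Once the last true reversal has been seen, every other unrefuted stream has more reversals than the truth. ∎

The next proposition is the main step. Call $D$ *closed under splicing* if $sx,ty\in D$ and $|s|=|t|$ imply $sy\in D$.

**Proposition 7.** *Let $\alpha$ be finite, let $D$ be closed under splicing, and let $r:D\to\mathbb N$ satisfy*
$$r(sx\mid[s])<r(tx\mid[t])+\alpha \qquad\text{whenever } sx,tx\in D \text{ and } |s|=|t|\ge1. \tag{3}$$
*Then $*_{J,\alpha}$ and $*_{R,\alpha}$, started from $r$, both condition.*

*Proof.* We prove (1) for all distinct $sx,tx\in D$ with $|s|=|t|$, by induction on $|s|$. This suffices, since it shows that any world outside $[s]$ is beaten by the world obtained by replacing its past with $s$.

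The case $|s|=0$ is vacuous. Assume (1) for $s$, and let the next datum be $E=[\,|s|,b\,]$. We must compare $sby$ with $tcy$, where both lie in $D$, $|t|=|s|$ and $tc\ne sb$. If $c=b$, apply (O) and the induction hypothesis.

Suppose $c\ne b$. The induction hypothesis and splicing give
$$r_s(E)=r_s([sb])\qquad\text{and}\qquad r_s(scy)\le r_s(tcy).$$
Also, $r_s-r$ is constant on $[s]\cap D$, because each revision lowers all unrefuted worlds equally. Using these facts, (3), and the inclusion $[sc]\subseteq U-E$, we obtain
$$
\begin{aligned}
r_{sb}(sby)&=r(sby\mid[sb])\\
&<r(scy\mid[sc])+\alpha\\
&=r_s(scy)-r_s([sc])+\alpha\\
&\le r_s(tcy)-r_s(U-E)+\alpha\\
&\le r_{sb}(tcy).
\end{aligned}
$$
The last step is an equality for $*_{J,\alpha}$. It holds for $*_{R,\alpha}$ because that method omits the subtraction. ∎

Kelly's central positive results can now be read off.

**Proposition 8.** *$*_{J,1}$ and $*_{R,1}$ can identify $G^\omega_{\rm even}$. $*_{J,2}$ and $*_{R,2}$ can identify $G^\omega$.*

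*Proof.* Both problems are closed under splicing.

On $G^\omega_{\rm even}$, let $r$ count the ones in a stream. Then $r(sx\mid[s])$ is the number of ones in $x$, so (3) holds with $\alpha=1$. Hence $B_s=\{s0^\infty\}$, which is eventually correct.

On $G^\omega$, let $r$ count reversals. Then $r(sx\mid[s])$ counts the reversals at positions $\ge|s|$. Of these positions, only $|s|$ is affected by replacing $s$ with $t$, so (3) holds with $\alpha=2$. Hence $B_{sb}=\{sb^\infty\}$, which is eventually correct. ∎

Counting reversals amounts to counting constant stretches. For an arbitrary countable problem, we also allow stretches copied from its members.⁴

**Proposition 9.** *For finite $\alpha\ge2$, both $*_{J,\alpha}$ and $*_{R,\alpha}$ are complete.*

*Proof.* Let $P\subseteq\{p_0,p_1,\ldots\}$. A *block* of a sequence is a nonempty interval $I$ of positions, finite or infinite, on which the sequence is constant or agrees with some $p_j$ with $j\le\min I$. Single positions are blocks, and so are nonempty subintervals of blocks.

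Let $\ell(w)$ be the least number of blocks that partition $w$. For $w=sx$ with $s$ nonempty, define $\ell(s)$ and $\ell(x)$ likewise, keeping $x$ at positions $|s|,|s|+1,\ldots$. Let $D$ consist of the streams with $\ell(w)$ finite, and put $r=\ell-1$. Then $D$ is closed under splicing, and it contains $P$ because $\ell(p_j)\le j+1$.

Partitions can be concatenated, and a cut splits at most one block. Hence
$$\ell(s)+\ell(x)-1\le\ell(sx)\le\ell(s)+\ell(x).$$
The last block of $s$ can be prolonged forever, so the minimum of $\ell$ on $[s]$ is $\ell(s)$. Therefore
$$r(sx\mid[s])=\ell(sx)-\ell(s)\in\{\ell(x)-1,\ \ell(x)\}.$$
This gives (3), so the agent conditions.

Fix $e\in D$. The numbers $\ell(e|n)$ are nondecreasing and at most $\ell(e)$, so they have a constant value $q$ from some stage $N\ge1$ on. For $n\ge N$,
$$B_{e|n}=\{w\in[e|n]:\ell(w)=q\}=B_{e|N}\cap[e|n].$$
Partition any $w\in B_{e|N}$ into $q$ blocks. Since $\ell(e|N)=q$, all of them begin before position $N$. So from $N$ on, $w$ either repeats $e(N-1)$ or follows one of $p_0,\ldots,p_{N-1}$. Thus $B_{e|N}$ is finite. Its members other than $e$ are eventually refuted, and $B_{e|n}$ is never empty. Hence $B_{e|n}=\{e\}$ for all large $n$. ∎

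When the $p_j$ are binary, the same proof works with $D$ restricted to binary streams. Only the lowest entries of the table remain.

**Proposition 10.**

1. *Every method considered can identify $G^0=G^0_{\rm even}=\{z\}$.*
2. *$*_M$ can identify $G^1$, and it can identify $G^1_{\rm even}$.*
3. *$*_{R,1}$ can identify $G^1$. So can $*_{J,1}$, if infinite ranks and nonbinary streams are both allowed.*

*Proof.* For part 1, take $D=\{z\}$.

For part 2, let $D$ be the problem. Put $z$ alone at the bottom. Order the other streams by the position of their first $1$, with later positions more plausible and equal positions tied. Initial zeros change nothing. A first $1$ at position $k$ produces the belief state $D\cap[0^k1]$, and by (B) the belief state is $D\cap[e|n]$ from then on. This is a singleton at once for $G^1$, and after the second reversal for $G^1_{\rm even}$.

For part 3, give $z$ rank $0$. For $*_{R,1}$, give every $g_j$ rank $1$. For $*_{J,1}$, give every $g_j$ rank $\omega$, and give the extra stream $(2,2,2,\ldots)$ rank $1$. In both cases, each datum along $z$ adds $1$ to the rank of every $g_j$ it refutes and changes nothing else. For $*_{J,1}$, this is because the extra stream keeps rank $1$ and $-1+\xi=\xi$ for infinite $\xi$. So $z$ is identified, and after $0^k$ the only minimal member of $[k,1]$ is $g_k$. By (B), $g_k$ is identified too. ∎

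*Proof of the Theorem.* Identification passes to subsets of a problem, and all the tail reversal problems are countable. So Propositions 6 and 8–10 give every success in the table, and Propositions 2–5 give every failure. Each method in the first five rows fails on the identifiable problem $G^\omega$, so none of them is complete. ∎

> ⁴ Measuring a sequence by the number of switches between predictors is familiar from online learning [7], as is letting the pool of predictors grow with time [14] [12]. Only these ideas are borrowed.

## 7 Discussion

Condition (3) explains the threshold at 2. It suffices for the parameter to exceed the influence of the past on the conditional rank of the future. When ones are counted, that influence is zero. When reversals or blocks are counted, it is at most one, since only one block can straddle the present. Proposition 9 shows that no identifiable problem requires more.

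Kelly calls the failures *inductive amnesia*, because each method can separately remember the past or eventually predict the future on $G^\omega$. Both facts follow from (B). If all worlds start at rank $0$, then $B_s=[s]$, so the past is remembered. If $D=\{0^\infty,1^\infty\}$, the belief state after the outcome $b$ is $\{b^\infty\}$, which predicts correctly after the last reversal.

Proposition 7 uses the fact that positions are observed in order, and the counts of reversals and blocks depend on that order. It does not settle Kelly's further question about data that may arrive in any order.

## References

[1] Edoardo Baccini, Zoé Christoff, Nina Gierasimczuk and Rineke Verbrugge (2025) "Who is Afraid of Minimal Revision?", arXiv:2511.22386.

[2] Alexandru Baltag, Nina Gierasimczuk and Sonja Smets (2019) "Truth-Tracking by Belief Revision", *Studia Logica* 107: 917–947.

[3] Craig Boutilier (1993) "Revision Sequences and Nested Conditionals", in *Proceedings of IJCAI-93*, pp. 519–525.

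[4] Adnan Darwiche and Judea Pearl (1997) "On the Logic of Iterated Belief Revision", *Artificial Intelligence* 89: 1–29.

[5] E. Mark Gold (1967) "Language Identification in the Limit", *Information and Control* 10: 447–474.

[6] Moisés Goldszmidt and Judea Pearl (1996) "Qualitative Probabilities for Default Reasoning, Belief Revision, and Causal Modeling", *Artificial Intelligence* 84: 57–112.

[7] Mark Herbster and Manfred K. Warmuth (1998) "Tracking the Best Expert", *Machine Learning* 32: 151–178.

[8] Kevin T. Kelly (1998) "The Learning Power of Belief Revision", in *Proceedings of the Seventh Conference on Theoretical Aspects of Rationality and Knowledge*.

[9] Kevin T. Kelly (1999) "Iterated Belief Revision, Reliability, and Inductive Amnesia", *Erkenntnis* 50. Earlier version: Carnegie Mellon Technical Report CMU Phil-88, 1998.

[10] Kevin T. Kelly, Oliver Schulte and Vincent Hendricks (1997) "Reliable Belief Revision", in *Logic and Scientific Methods*, Dordrecht: Kluwer, pp. 383–398.

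[11] Eric Martin and Daniel Osherson (1997) "Scientific Discovery Based on Belief Revision", *Journal of Symbolic Logic* 62: 1352–1370.

[12] Jaouad Mourtada and Odalric-Ambrym Maillard (2017) "Efficient Tracking of a Growing Number of Experts", arXiv:1708.09811.

[13] Abhaya C. Nayak (1994) "Iterated Belief Change Based on Epistemic Entrenchment", *Erkenntnis* 41: 353–390.

[14] Cosma Rohilla Shalizi, Abigail Z. Jacobs, Kristina Lisa Klinkner and Aaron Clauset (2011) "Adapting to Non-stationarity with Growing Expert Ensembles", arXiv:1103.0949.

[15] Wolfgang Spohn (1988) "Ordinal Conditional Functions: A Dynamic Theory of Epistemic States", in *Causation in Decision, Belief Change, and Statistics, II*, ed. W. L. Harper and B. Skyrms, Dordrecht: Kluwer.
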